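# How Much Does It Cost to Make a Rectifier Network Shallow or Distance Preserving?

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Boussaid and Bennamoun (2015) showed how to convert a rectifier network into a distance preserving one, in which every hidden layer is an orthogonal bidirectional transformation. Their conversion can turn $k$ units into $2^{\Omega(k)}$. This paper determines the worst-case cost up to a constant factor in the exponent. Every network with $k$ units, $n$ inputs and $m$ outputs is computed exactly by a distance preserving network with $(n+m)2^{O(\sqrt k)}$ units, and $2^{\Omega(\sqrt k)}$ units can be necessary even to separate two finite sets. The upper bound comes from a depth reduction theorem for ordinary networks. For every $D\ge4$, the same function is computed exactly with at most $D$ hidden layers of width $O(k+m)+2^{O(k/D)}$, in any input dimension. At these depths, the depth–width tradeoff of the sawtooth function is therefore the worst possible, up to the constant in the exponent and an unavoidable linear term. Weights are unrestricted real numbers, and no margin is guaranteed.

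## 1. Introduction

Rectifier networks owe much of their expressive power to depth. A deep network with $k$ units can oscillate exponentially many times (Montúfar et al., 2014), and reproducing these oscillations with $D$ hidden layers takes width $2^{\Omega(k/D)}$ (Telgarsky, 2016). On the other hand, two hidden layers can represent every rectifier network if the width is unlimited (Brunck et al., 2026). These facts leave open how much width suffices at a prescribed depth.

The question matters directly for the *distance preserving rectifier networks* of An et al. (2015). Their hidden layers have the form
$$\mathbf x\mapsto\begin{bmatrix}\max(0,\,W^T\mathbf x+\mathbf b)\\ \max(0,\,-W^T\mathbf x-\mathbf b)\end{bmatrix},\qquad WW^T=I. \tag{1}$$
Lemma 12 of that paper shows that pattern sets separated by ordinary rectifier layers can also be separated by layers of this form. The proof converts one layer at a time. Since (1) at least doubles the dimension, a deep network with $k$ units can grow to $2^{\Omega(k)}$ units. Flattening the whole network first does not help, because constant depth also costs $2^{\Omega(k)}$ units.

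We show that the best choice lies between these extremes. The network is cut into about $\sqrt k$ blocks, and each block is flattened separately. The main task is to compute a block of $b$ units exactly, in constant depth, with only $2^{O(b)}$ units.

There are three contributions.

**1) Chord Decomposition.** The outputs of any $b$ rectifier units are linear combinations of their inputs and of fewer than $2^b$ simple functions, each involving only $b+1$ linear forms.

**2) Depth Reduction.** For $D\ge4$, every scalar network with $k$ units equals one with at most $D$ hidden layers of width $O(k)+2^{O(k/D)}$. Both terms are necessary.

**3) The Cost of Distance Preservation.** For fixed input and output dimensions, the worst-case cost of the conversion lies between $2^{\sqrt{2k}-2}$ and $2^{(2+o(1))\sqrt{2k}}$ units. The converted network preserves a fraction of every distance arbitrarily close to the best possible value $1/\sqrt2$.

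**Notations:** We write $\sigma(t)=\max(0,t)$ and $[p]=\{1,\dots,p\}$. Logarithms have base 2, and implied constants are absolute. A *network with $k$ units* on $\mathbb R^n$ has preactivations
$$a_j=z_j+\sum_{i<j}w_{ji}\,\sigma(a_i),\qquad j\in[k], \tag{2}$$
where each $z_j$ is affine in the input $\mathbf x$. Its output is affine in $\mathbf x,\sigma(a_1),\dots,\sigma(a_k)$. Any depth and any skip connections are allowed.

A *cascade* of depth $D$ is a layered network without skip connections: $\mathbf h_0=\mathbf x$ and $\mathbf h_l=\sigma(W_l^T\mathbf h_{l-1}+\mathbf b_l)$ for $l\in[D]$. Its width is the size of its largest hidden layer. It *computes* $f$ if $f$ is an affine function of $\mathbf h_D$ on all of $\mathbb R^n$. Two units carry a real number through a layer, since $t=\sigma(t)-\sigma(-t)$. A function *separates* two sets if it is positive on the first and nonpositive on the second.

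Section 2 gives the decomposition, and Section 3 uses it to reduce depth. Section 4 supplies the matching lower bounds. Section 5 treats distance preserving networks, and Section 6 discusses earlier work and limitations.

## 2. Decomposition of Rectifier Networks

**Definition 1 (Blocks and Chord Functions)** *A block of size $b$ is the map $\mathbf z\mapsto(\sigma(a_1),\dots,\sigma(a_b))$ given by (2), with $\mathbf z\in\mathbb R^b$ regarded as a free variable. A chord function of order $p$ is a function*
$$\sigma\Big(\min_{i\in I}u_i-\max_{j\in J}u_j\Big), \tag{3}$$
*where $u_1,\dots,u_p$ are linear forms and $I,J$ are nonempty sets that partition $[p]$.*

A chord function measures how long a ray stays in a polyhedral cone. We recover a block by integrating its derivative along a ray.

**Theorem 2** *For every block of size $b$ there are $2^b-1$ chord functions of order $b+1$ such that each output of the block is a linear combination of these functions and of $z_1,\dots,z_b$.*

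**Proof:** For $s\in\{0,1\}^b$, define linear forms and a cone by
$$a_j^s=z_j+\sum_{i<j}w_{ji}\,s_i\,a_i^s,\qquad C_s=\{\mathbf z:(2s_j-1)\,a_j^s(\mathbf z)\ge0\ \ \forall j\in[b]\}.$$
No form $a_j^s$ is identically zero, since its coefficient of $z_j$ is 1. By induction on $j$, we have $a_j=a_j^s$ and $\sigma(a_j)=s_ja_j^s$ on $C_s$. Every point lies in the cone of its own activation pattern. A point at which none of the forms vanishes lies in no other cone.

Choose $\mathbf v$ at which none of the forms vanishes, and let $C_{s^*}$ contain $\mathbf v$. For $s\ne s^*$, let $\lambda_s(\mathbf z)$ be the length of
$$\{\tau\ge0:\mathbf z+\tau\mathbf v\in C_s\}.$$
The $j$-th inequality of $C_s$ bounds $\tau$ by the linear form $-a_j^s(\mathbf z)/a_j^s(\mathbf v)$. This is a lower bound if $\mathbf v$ satisfies that inequality and an upper bound otherwise. Since $\mathbf v\notin C_s$, there is at least one upper bound. The condition $\tau\ge0$ adds the lower bound 0. Hence $\lambda_s$ is a chord function of order $b+1$.

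Let $f$ be an output of the block, and let $f_s$ be the linear form that it equals on $C_s$. Fix $\mathbf z$ and put $g(\tau)=(f-f_{s^*})(\mathbf z+\tau\mathbf v)$. This function is continuous and piecewise affine. It vanishes for large $\tau$, because the ray eventually stays in $C_{s^*}$. For all but finitely many $\tau$, the point $\mathbf z+\tau\mathbf v$ lies in exactly one cone $C_s$, and $g'(\tau)=f_s(\mathbf v)-f_{s^*}(\mathbf v)$. Integrating over $\tau\ge0$ gives
$$f(\mathbf z)=f_{s^*}(\mathbf z)+\sum_{s\ne s^*}\big(f_{s^*}(\mathbf v)-f_s(\mathbf v)\big)\lambda_s(\mathbf z).\qquad\square$$

Thus a block with $2^b$ linear regions needs only minima and maxima of at most $b+1$ numbers.

## 3. From Deep Networks to Shallow Cascades

Brunck et al. (2026) proved that two hidden layers compute the maximum of any number of inputs. We need a bound on the size of such a network, so Sections 3.1 and 3.2 give a self-contained proof that includes one. No priority is claimed for this ingredient.

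### 3.1. From Pairwise Comparisons to the Largest Element

Let $A=\mathbb Q[X_1,\dots,X_p]$. Consider the functions from the set of linear orders $\succ$ on $[p]$ to $A$, with pointwise operations. For $i\ne j$, let $Y_{ij}$ take the value $X_i$ if $i\succ j$ and $X_j$ otherwise. Let $\mathcal R$ be the ring generated by the $Y_{ij}$ and the constant functions with values in $A$.

For a nonempty $B\subseteq[p]$, put $P_B(t)=\prod_{j\in B}(t-X_j)$. For $V\in A[t]$, let $V[B]$ be the function whose value at $\succ$ is $V(X_i)$, where $i$ is the top element of $B$. A prime denotes differentiation in $t$.

**Lemma 3** *If $P_B^{|B|^2}$ divides $V'$, then $V[B]\in\mathcal R$.*

**Proof:** We use induction on $d=|B|$. For $d=1$ the function is constant. Let $d\ge2$, $\mu=(d-1)^2$ and $P=P_B$. Let $\mathfrak m\subset A$ be the ideal generated by the differences $X_i-X_j$ with $i,j\in B$. Let $\mathfrak k$ be the ideal generated by the products
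$$K_{B_1,B_2}=\prod_{i\in B_1,\ j\in B_2}(X_i-X_j)$$
over all partitions of $B$ into two nonempty sets.

*Step 1: if $U\in A[t]$ and $P^\mu$ divides $U'$, then $\mathfrak k\cdot U[B]\subseteq\mathcal R$.* Note that
$$(X_i-X_j)\,\mathbf 1[i\succ j]=Y_{ij}-X_j,\qquad (X_i-X_j)\,\mathbf 1[j\succ i]=X_i-Y_{ij}.$$
Hence $K_{B_1,B_2}\,\chi\in\mathcal R$ whenever $\chi$ is the indicator of an event determined by the comparisons between $B_1$ and $B_2$. The event that the top element of $B$ lies in $B_1$ is of this kind. For its indicator $\chi$,
$$U[B]=\chi\,U[B_1]+(1-\chi)\,U[B_2].$$
Both $U[B_1]$ and $U[B_2]$ lie in $\mathcal R$ by induction. Therefore $K_{B_1,B_2}\,U[B]\in\mathcal R$.

*Step 2: $\mathfrak m^{\binom d2}\subseteq\mathfrak k$.* For a set $G$ of edges on $B$, let $\pi_G$ be the product of the differences along its edges. If the complement graph of $G$ is disconnected, then $G$ contains every edge of some cut, so $\pi_G\in\mathfrak k$. Otherwise, each generator of $\mathfrak m$ is a sum of differences along a path in the complement. Then $\mathfrak m\,\pi_G$ lies in the ideal generated by the $\pi_{G'}$ with $|G'|=|G|+1$. By induction on $j$,
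$$\mathfrak m^j\subseteq\mathfrak k+\sum_{|G|=j}A\,\pi_G.$$
For $j=\binom d2$, the only graph is the complete one, whose complement is disconnected. This proves Step 2.

*Step 3: reduction of $V$.* Fix $o\in B$ and put $y=t-X_o$. Say that $\sum_j r_jy^j$ has *weight at least $e$* if $r_j\in\mathfrak m^{e-j}$ for every $j<e$. These lower bounds add under multiplication and drop by at most one under differentiation. The polynomial $P$ has weight at least $d$.

Write $V'=P^\mu Q$. Then $P^{2d-1}$ divides $Q$, so $Q$ has weight at least $e=d(2d-1)$. For each integer $a\ge0$,
$$(P^{\mu+1}y^a)'=P^\mu Q_a,\qquad Q_a=(\mu+1)P'y^a+aPy^{a-1}.$$
The polynomial $Q_a$ has degree $d-1+a$ in $y$ and weight at least $d-1+a$. Its leading coefficient is the nonzero integer $(\mu+1)d+a$.

If $Q$ has degree $j\ge d-1$, cancel its leading term by subtracting an $A$-multiple of $Q_{j-d+1}$. The multiplier lies in $\mathfrak m^{\max(e-j,0)}$, so the weight remains at least $e$. Repeating this leaves a remainder $\sum_{j=0}^{d-2}r_jy^j$ with
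$$r_j\in\mathfrak m^{e-d+2}\subseteq\mathfrak m^{\binom d2}\subseteq\mathfrak k.$$
Integration now gives
$$V=r+P^{\mu+1}T+\sum_{j=0}^{d-2}r_jU_j,$$
where $r\in A$, $T\in A[t]$ and $U_j'=P^\mu y^j$. Since $P(X_i)=0$ for $i\in B$, we obtain $V[B]=r+\sum_jr_jU_j[B]$. This lies in $\mathcal R$ by Step 1. $\square$

### 3.2. From Maxima to Two Layers

**Theorem 4** *For $p\ge2$, a cascade of depth 2 and width $p^{O(p)}$ computes $\max(x_1,\dots,x_p)$.*

**Proof:** Put $q=p^2$ and $P=P_{[p]}$. For nonzero $\alpha\in\{0,\dots,q\}^p$, with $|\alpha|=\sum_j\alpha_j$, define
$$c_\alpha=\frac{(-1)^{|\alpha|+1}}{|\alpha|}\prod_j\binom q{\alpha_j},\qquad M_\alpha=\prod_j\Big(\frac t{X_j}\Big)^{\alpha_j},\qquad H(t)=\sum_\alpha c_\alpha\big(M_\alpha+M_\alpha^{-1}\big).$$
The binomial theorem gives
$$\sum_\alpha c_\alpha|\alpha|=1,\qquad tH'(t)=\prod_j\Big(1-\frac{X_j}t\Big)^q-\prod_j\Big(1-\frac t{X_j}\Big)^q. \tag{4}$$

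To clear denominators, put
$$E(t)=1-\prod_j\Big(1-\frac t{X_j}\Big)^{q+1},\qquad \kappa=q+(q+1)qp,\qquad V=(X_1\cdots X_p)^\kappa\,H\,E^{qp}.$$
Since $t$ divides $E$, the expression $V$ is a polynomial in $t,X_1,\dots,X_p$. It is homogeneous of degree $p\kappa\le3p^6$.

Both $H'$ and $E'$ are divisible by $P^q$ as Laurent polynomials, so the same holds for $V'$. As $P$ is coprime to every monomial, $P^q$ also divides $V'$ in $A[t]$. Lemma 3 therefore applies to $V$ with $B=[p]$.

Since $Y_{ij}^2=(X_i+X_j)Y_{ij}-X_iX_j$, the ring $\mathcal R$ is spanned over $\mathbb Q$ by the functions
$$X^\gamma\prod_{\{i,j\}\in G}Y_{ij},$$
where $\gamma$ is a nonnegative integer vector and $G$ is a set of edges on $[p]$. By homogeneity, only those with $|\gamma|+|G|=p\kappa$ are needed to express $V[B]$. They lie in the space of maps from the $p!$ orders to homogeneous polynomials of degree $p\kappa$. Choosing a linearly independent subfamily, we need at most
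$$N=p!\,(3p^6+1)^p=p^{O(p)}$$
of them. Now divide by $(X_1\cdots X_p)^\kappa$ and use $E(X_i)=1$. This gives $\beta_\nu\in\mathbb Q$, $\gamma_\nu\in\mathbb Z^p$ and edge sets $G_\nu$ such that, for every order $\succ$ with top element $i^*$,
$$H(X_{i^*})=\sum_{\nu=1}^N\beta_\nu\,X^{\gamma_\nu}\prod_{\{i,j\}\in G_\nu}Y_{ij}(\succ). \tag{5}$$

Let $\mathbf x$ have distinct coordinates, and order $[p]$ by their values. Apply to (5) the linear map that sends each Laurent monomial $X^\gamma$ to $\sigma(\gamma^T\mathbf x)$. At $t=X_{i^*}$, it sends $M_\alpha$ to the nonnegative number $\sum_j\alpha_j(x_{i^*}-x_j)$, and it sends $M_\alpha^{-1}$ to zero. Using (4), we obtain
$$\max_jx_j-\sum_\alpha c_\alpha\,\alpha^T\mathbf x=\sum_{\nu=1}^N\beta_\nu\,\sigma\Big(\gamma_\nu^T\mathbf x+\sum_{\{i,j\}\in G_\nu}\max(x_i,x_j)\Big).$$
By continuity this holds for every $\mathbf x$. The first layer computes all $\sigma(\pm x_i)$ and $\sigma(x_i-x_j)$. The second computes the $N$ outer rectifiers and carries the linear term. $\square$

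### 3.3. From Chord Functions to Four Layers

**Lemma 5** *A chord function of order $p$ is computed by a cascade of depth 2 and width $p^{O(p)}$, and by a cascade of depth 4 and width $2^{O(\sqrt p\log p)}$.*

**Proof:** With $u=\min_{i\in I}u_i$, the function (3) equals $u-\max_{j\in J}\min(u,u_j)$. Inclusion–exclusion for the maximum turns this into
$$\sum_{T\subseteq J}(-1)^{|T|}\min_{i\in I\cup T}u_i.$$
Applying Theorem 4 to these at most $2^p$ minima proves the first claim.

For the second, split each of $I$ and $J$ into at most $\lceil\sqrt p\rceil$ groups of size at most $\lceil\sqrt p\rceil$. By Theorem 4, two layers compute the minimum of each group in $I$ and the maximum of each group in $J$. In these values, (3) is a chord function of order at most $2\lceil\sqrt p\rceil$. The first claim computes it with two more layers. $\square$

### 3.4. From Any Depth to a Prescribed Depth

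**Theorem 6** *Let a network with $k$ units compute $f:\mathbb R^n\to\mathbb R^m$, and let $k=b_1+\dots+b_r$ with positive integers $b_i$. Then $f$ is computed by a cascade of depth $4r$ in which each of the layers $4i-3,\dots,4i$ has at most*
$$2(k+m)+2^{\,b_i+O(\sqrt{b_i}\,\log 2b_i)} \tag{6}$$
*units.*

**Proof:** Split the units, in the order of (2), into consecutive groups of sizes $b_1,\dots,b_r$. Define the *state after $i$ groups* as follows. For every later preactivation and every output, record the sum of its affine part in $\mathbf x$ and the contributions of the first $i$ groups. The state has at most $k+m$ coordinates. Initially it is affine in $\mathbf x$, and after $r$ groups it equals $f(\mathbf x)$.

Suppose that the state after $i-1$ groups is an affine function of layer $4(i-1)$. Group $i$ is a block whose input $\mathbf z$ consists of $b_i$ coordinates of this state. The next four layers carry the state and compute the $2^{b_i}-1$ chord functions of Theorem 2. By Lemma 5, their sizes satisfy (6). All outputs of the block are then affine in layer $4i$, and so is the new state. $\square$

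Taking $r=1$ shows that four hidden layers of width $2^{k+o(k)}$ suffice for every scalar network. Taking blocks of size about $\frac12\log k$ gives depth $O(k/\log k)$ and width $O(k)$.

## 4. Lower Bounds and the Optimal Width

The lower bounds use the sawtooth argument of Telgarsky (2016), which we recall in the form needed here.

**Proposition 7** *Let $\mathcal X_1$ and $\mathcal X_2$ consist of the points $i/2^k$, $0\le i\le2^k$, on the first coordinate axis of $\mathbb R^n$, with $i$ even and odd respectively. A network with $k$ units separates them. If a cascade with $d_l$ units in layer $l$ separates them, then*
$$\prod_l(d_l+1)\ge2^k. \tag{7}$$
*In (7), two units with opposite preactivations may be counted as one.*

**Proof:** Put $t_0=x_1$ and
$$t_j=|2t_{j-1}-1|=2\sigma(2t_{j-1}-1)-(2t_{j-1}-1).$$
The function $t_k$ uses $k$ units. By induction on $k$, it equals 1 on $\mathcal X_1$ and 0 on $\mathcal X_2$.

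A separating function must alternately fall and rise between consecutive data points. It therefore has at least $2^k$ affine pieces on the axis. On an interval where $\mathbf h_{l-1}$ is affine, each unit of layer $l$ adds at most one breakpoint, and opposite units add the same one. Layer $l$ thus multiplies the number of such intervals by at most $d_l+1$. $\square$

Let $w(k,D)$ be the least $w$ such that every scalar function computed with $k$ units, in any input dimension, is computed by a cascade of depth at most $D$ and width at most $w$.

**Theorem 8** *For $k\ge2$ and $D\ge4$, put $b=\lceil k/\lfloor D/4\rfloor\rceil$. Then*
$$\max\{k,\ 2^{k/D}-1\}\ \le\ w(k,D)\ \le\ 2(k+1)+2^{\,b+O(\sqrt b\,\log2b)}.$$
*In particular, $\log w(k,D)=\Theta(k/D+\log k)$, uniformly in $k$ and $D$.*

**Proof:** The upper bound is Theorem 6 with at most $\lfloor D/4\rfloor$ groups of size at most $b$. Proposition 7 gives $w(k,D)\ge2^{k/D}-1$.

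Finally, consider $f(\mathbf x)=\sum_{j=1}^k\sigma(x_j)$ on $\mathbb R^k$. A cascade with fewer than $k$ units in its first layer is constant along some direction $\mathbf v\ne\mathbf 0$. It cannot compute $f$, because $f(\mathbf v)+f(-\mathbf v)>0=2f(\mathbf 0)$. $\square$

Consequently, the depth needed to simulate all $k$-unit networks at polynomial width is $\Theta(k/\log k)$.

## 5. The Cost of Distance Preserving Rectifier Networks

Following An et al. (2015), a *distance preserving network* is a cascade in which every hidden layer has the form (1). Their Proposition 10 states that such a layer multiplies each Euclidean distance by a factor in $[1/\sqrt2,\,1]$. Applied layer by layer, it guarantees a factor of at least $2^{-D/2}$ at depth $D$.

**Theorem 9** *The following statements hold.*

*1). Let a network with $k$ units compute $f:\mathbb R^n\to\mathbb R^m$, and let $0<\varepsilon<1$. Then $f$ is computed by a distance preserving network with at most*
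$$(n+m)\,2^{(2+o(1))\sqrt{2k}}$$
*units, where the $o(1)$ term depends only on $k$. Its last hidden layer $F$ satisfies*
$$\frac{1-\varepsilon}{\sqrt2}\,\|\mathbf x-\mathbf x'\|\le\|F(\mathbf x)-F(\mathbf x')\|\le\|\mathbf x-\mathbf x'\|\qquad\forall\,\mathbf x,\mathbf x'\in\mathbb R^n. \tag{8}$$

*2). For all $n,k\ge1$, there are two finite sets in $\mathbb R^n$ that a network with $k$ units separates, but that no distance preserving network with fewer than $2^{\sqrt{2k}-2}$ units separates.*

*3). No rectifier layer $F$, at any depth, satisfies (8) with a lower factor greater than $1/\sqrt2$.*

For the first statement we need the following lemma. The first half of its proof is the construction of An et al. The second half keeps the distortion from growing with depth.

**Lemma 10** *Let a cascade with layer sizes $k_1,\dots,k_D$ compute $f$, and let $0<\varepsilon<1$. Then $f$ is computed by a distance preserving network that satisfies (8) and has at most*
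$$2^{D+2}\Big(n+\sum_{l=1}^D2^{-l}k_l\Big) \tag{9}$$
*units.*

**Proof:** We first construct layers $\mathbf g_l\in\mathbb R^{N_l}$ of the form (1) such that $\mathbf h_l=L_l\mathbf g_l$ for some matrix $L_l$. Start with $\mathbf g_0=\mathbf x$. Given $L_{l-1}$, put $Z=L_{l-1}^TW_l$, and choose $c>0$ so that $I-c^2ZZ^T$ is positive semidefinite. Use the weights and bias
$$\bar W_l=\big[\,cZ,\ (I-c^2ZZ^T)^{1/2}\,\big],\qquad\bar{\mathbf b}_l=\begin{bmatrix}c\,\mathbf b_l\\ \mathbf 0\end{bmatrix}.$$
Then $\bar W_l\bar W_l^T=I$, and the first $k_l$ coordinates of $\mathbf g_l$ equal $c\,\mathbf h_l$. The dimensions satisfy $N_0=n$ and $N_l=2(N_{l-1}+k_l)$.

Next we add a separate channel for the input. In the first layer use the matrix $[\sqrt{1-\varepsilon^2}\,I,\ \varepsilon\bar W_1]$. In later layers use $\mathrm{diag}(I,\bar W_l)$, with the coordinates grouped by channel. Give the new channel zero biases and the old channel biases $\varepsilon\bar{\mathbf b}_l$. Every layer still has the form (1). A nonnegative vector passes through an identity block unchanged, with zeros appended. Hence, up to a permutation of coordinates,
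$$F(\mathbf x)=\big(\sqrt{1-\varepsilon^2}\,\sigma(\mathbf x),\ \sqrt{1-\varepsilon^2}\,\sigma(-\mathbf x),\ \mathbf 0,\ \varepsilon\,\mathbf g_D(\mathbf x)\big).$$
The function $f$ is affine in the last component. The first two components give the lower bound in (8), since $\sqrt{1-\varepsilon^2}\ge1-\varepsilon$. The upper bound holds because no layer expands distances.

The last layer has
$$2^Dn+N_D=2^{D+1}\Big(n+\sum_l2^{-l}k_l\Big)$$
units. Layer sizes at least double, so the total is at most twice this number. $\square$

**Proof of Theorem 9:** 1). We let the blocks grow with the layers. Let $r$ be the least integer with $2r(r+1)\ge k$. Take $b_i=4i$ for $i<r$, and let the last group contain the remaining $b_r\le4r$ units. Since $2(r-1)^2<k$, Theorem 6 gives a cascade of depth
$$D=4r\le2\sqrt{2k}+4.$$
If layer $l$ belongs to group $i$, then $b_i\le l+3$. Hence
$$k_l\le2(k+m)+2^{\,l+O(\sqrt D\log D)}.$$
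Substitute this into (9) and use $k\le D^2$. The resulting size is at most $(n+m)\,2^{D+O(\sqrt D\log D)}$, as required.

2). Take the sets of Proposition 7. Suppose that a distance preserving network with $S$ units and depth $D$ separates them, and let layer $l$ have $2d_l$ units. The constraint $WW^T=I$ forces $d_{l+1}\ge2d_l$. With $t=\lceil\log S\rceil$, it follows that $D\le t$ and $2d_{D-i}\le2^{t-i}$. By (7),
$$2^k\le\prod_{l=1}^D(d_l+1)\le\prod_{i=0}^{D-1}2^{t-i}\le2^{t(t+1)/2}.$$
Thus $t\ge\sqrt{2k}-\frac12$, and $\log S>t-1>\sqrt{2k}-2$.

3). Let $\mathbf e$ be a unit vector and $\tau>0$. Since $F$ is nonnegative and does not expand distances,
$$\|F(\tau\mathbf e)-F(-\tau\mathbf e)\|^2\le\|F(\tau\mathbf e)\|^2+\|F(-\tau\mathbf e)\|^2\le2\big(\tau+\|F(\mathbf 0)\|\big)^2.$$
Divide by $4\tau^2$ and let $\tau\to\infty$. $\square$

**Remarks.** 1). The cost remains $2^{\Theta(\sqrt k)}$ if the original network must be a cascade, as in An et al. Indeed, the sawtooth $t_k$ is computed by a cascade with $2k$ units, using $|u|=\sigma(u)+\sigma(-u)$. 2). The lower bound concerns the architecture (1). It does not apply to networks that are only required to satisfy (8).

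## 6. Discussion

For fixed input and output dimensions, the exponential cost of the conversion of An et al. can be reduced to $2^{O(\sqrt k)}$, and the order of this exponent is best possible. The reason is that every rectifier network admits, up to constants, the same exchange between depth and width as the sawtooth.

**Related Work.** Depth separations, from Telgarsky (2016) to the hierarchy of Safran (2026), exhibit particular functions that are expensive at small depth. Theorem 6 limits how expensive any function computed with $k$ units can be.

Exact depth reduction has mostly been studied in terms of the input dimension. Arora et al. (2018) obtained logarithmic depth, Bakaev et al. (2025) improved the base of the logarithm, and Brunck et al. (2026) reached two hidden layers. The last of these is the closest earlier result, and Theorem 4 is a quantitative form of it. The main additions here are the decomposition in Theorem 2 and the resulting bounds in Theorems 6, 8 and 9.

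Earlier size bounds in terms of linear pieces do not give this tradeoff. For a function with $p$ affine pieces, Hertrich et al. (2021) obtain logarithmic depth in $n$ and width $p^{O(n^2)}$. For a block of $b$ units, this gives width $2^{O(b^3)}$. Chen et al. (2022) obtain size quadratic in the number of convex regions, with depth logarithmic in that number. For a block, this depth can be of order $b$. The opposite conversion, from wide networks to deep ones, was studied by Vardi et al. (2022).

Several ideas come from other settings. The depth $O(k/\log k)$ parallels the Boolean circuit theorem of Paterson and Valiant (1976). Theorem 2 is in the spirit of Lawrence's (1991) signed decomposition of a simple polytope. Encoding piecewise linear functions by monomials is familiar from the polytope algebra (McMullen, 1989). The antiderivatives in Lemma 3 also occur in the study of quasi-invariants (Bandlow & Musiker, 2008). The barrier $1/\sqrt2$ for a single layer appears in Xia and Zhou (2025).

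**Implications for Network Design.** Imposing $WW^T=I$ on every bidirectional layer loses no functions, but it can cost superpolynomially many units. When that constraint is required, partly flattening the network first gives a much smaller worst-case size than converting it layer by layer.

**Limitations and Future Directions.** The constants in the exponents remain open. The upper and lower exponents differ by a factor of about 4 in Theorem 8, when $D$ and $k/D$ are large, and by a factor of 2 in Theorem 9. Depths 2 and 3 are not covered by Theorem 8. There, Theorem 2 and Lemma 5 give width $2^{O(k\log k)}$, against a lower bound of $2^{\Omega(k)}$. Finally, the output weights may be large, so preserving the function does not mean preserving its margin.
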